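# On the Noise Threshold of Multi-hop Reasoning over Bounded Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-hop reasoning over language must cope with spurious links between words. Khashabi et al. (2019) model this with a hidden meaning graph on $n$ nodes, each expressed by $\lambda$ words. If $d$-hop neighborhoods have at most $B=o(n)$ nodes, they can test connectivity at a spurious-edge rate of order $1/(\lambda^2nB^2)$. We raise this rate to order $\ln(n/B)/(\lambda^2nB)$ for every such graph and every $d$. Our test takes quasi-polynomial time, and polynomial time suffices if whole components have at most $B$ nodes. We then construct graphs showing that the new rate is optimal up to an absolute constant. For $\lambda=1$, the construction needs $d\ge3\ln(n/B)$ and $B\gg\ln(n/B)$. For larger $\lambda$, it needs $B\ge d^2$ and paths long enough to contain many links attested by a single edge. In these regimes, provided true edges survive with probability at least $1/2$, the shortest-path test falls short of the optimum by the logarithmic factor.

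## 1 Introduction

A system that chains facts extracted from text can be misled by one false link. Khashabi et al. (2019) made this difficulty precise. A hidden *meaning graph* generates a noisy *linguistic graph*, from which an algorithm must decide whether two meanings are within $d$ hops or disconnected.

Their possibility theorem involves one structural parameter, the size $B$ of the largest $d$-hop neighborhood. It tolerates noise of order $1/(\lambda^2nB^2)$. Their impossibility statements do not involve $B$. They begin at order $1/(\lambda n)$ for the shortest-path test and at order $\log n/(\lambda n)$ for general algorithms. The gap exceeds $B^2$, which is polynomial in $n$ when neighborhoods are large. We ask how far the possibility theorem can be pushed into this gap.

**Contributions.** Let $\Lambda=\ln(n/B)$, and assume $\Lambda\to\infty$.

**1. Possibility Results.** Noise of order $\Lambda/(\lambda^2nB)$ is tolerable on every meaning graph with neighborhoods of size at most $B$. This gains a factor of order $B\Lambda$. The test is quasi-polynomial in general and polynomial for bounded components. The main tool is a deterministic bound on how many vertices can be placed in a small ball by deleting a few edges.

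**2. Impossibility Results.** At a constant multiple of this noise, no algorithm has a non-vanishing advantage. We prove this for $\lambda=1$ when $d\ge3\Lambda$ and $B\gg\Lambda$. We prove it for general $\lambda$ when $B\ge d^2$ and a $d$-hop path is expected to have $\gg\Lambda^3$ links attested by a single edge. For every fixed $\lambda$, this includes settings in which low-noise reasoning is almost perfect.

**3. A Separation.** When $d,B\ge\Lambda$ and true edges survive with probability at least $1/2$, the shortest-path test fails at any noise rate $\gg1/(\lambda^2nB)$. The extra logarithm therefore requires a different algorithm.

## 2 Overview of the Argument

Let $\mu$ be roughly the expected number of spurious edges touching the words of $B$ meanings. The theorem of Khashabi et al. needs $\mu=O(1/B)$. We allow $\mu$ to grow, so that a typical neighborhood of size $B$ is contaminated. The test looks for a short path that lies in a *small* neighborhood once slightly more than $\mu$ edges are discarded.

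### 2.1 Example

The following calculation is only for intuition. Suppose the meaning graph consists of disjoint cliques of size $B$. When $\mu$ is large, spurious edges join most pairs of cliques by short paths. Such paths are easy to reject, because several full cliques cannot fit into one true neighborhood.

Cliques of size $B/j$ are more deceptive, since a chain of $j$ of them could be real. Each meets about $\mu/j$ spurious edges, so about $(\mu/j)^j$ chains leave the query. This number peaks at $e^{\mu/e}$. When it exceeds $n/B$, some chain should reach the target by accident. This suggests a threshold at $\mu\asymp\Lambda$.

## 3 Related Work

We know of no earlier improvement of the dependence on $B$ in Khashabi et al. (2019). Parthasarathy et al. (2017) and Kahle et al. (2018) recover shortest-path metrics after random edge perturbations. Their hidden graphs are geometric and have many common neighbors or cliques. Ours are arbitrary and may be trees.

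Our deterministic lemma is related to important separators (Marx, 2006) and to anti-isolation lemmas. Hoppenworth et al. (2025) show that if each terminal can be made the only one reachable from a source by deleting $k$ edges, then there are at most $2^k$ terminals. That statement concerns reachability. We need one about bounded-radius balls, whose edge boundaries can be arbitrarily large. Our proof counts records in a random sample, in the manner of backwards analysis (Seidel, 1993). Our polynomial-time search divides its effort evenly among branches, as in collective tree exploration (Fraigniaud et al., 2006).

The closest lower bound is that of Massoulié et al. (2019), who use second moments to hide a path in an Erdős–Rényi graph. We adapt this method to chains of components with prescribed ends. For $\lambda\ge2$ we also use the invariance of uniform random trees under cutting, familiar from Aldous and Pitman (1998).

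## 4 The Meaning-Language Interface

We use the model of Khashabi et al. The meaning graph $G_M$ is undirected and has $n$ nodes. Each node has a *cluster* of $\lambda$ words. Every unordered pair of words independently receives each of two kinds of edges:

- A **relation edge** appears with probability $p_+$ if the two meanings are adjacent, and $p_-$ if they are distinct and non-adjacent.
- A **similarity edge** appears with probability $1-\varepsilon_+$ if the meanings are equal, and $\varepsilon_-$ otherwise.

The algorithm sees the resulting multigraph $G$ and the type of each edge. It knows the parameters but not the clusters. Edges created with probability $p_-$ or $\varepsilon_-$ are *spurious*, and the rest are *genuine*.

We assume that every ball of radius $d$ in $G_M$ has at most $B$ nodes, and that $B=o(n)$. The latter is one of the non-triviality conditions of Khashabi et al. All parameters may depend on $n$. Put

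$$\Lambda=\ln(n/B),\qquad q=p_-+\varepsilon_-,\qquad \mu=\lambda^2nBq,\qquad \mu_-=\lambda^2nBp_- .$$

## 5 Hypothesis Testing Setup

The query is a pair of words $w,w'$ with hidden meanings $m,m'$. The hypotheses are

$$h_1:\ \operatorname{dist}_{G_M}(m,m')\le d,\qquad h_2:\ m\text{ and }m'\text{ are disconnected}.$$

The *advantage* of an algorithm is its smallest acceptance probability over instances of $h_1$, minus its largest over instances of $h_2$. This is the $\gamma$-separation of Khashabi et al., required uniformly over instances.

Let $\kappa$ be the probability that the similarity edges inside a cluster connect it, and set

$$\Gamma=\kappa^{d+1}\bigl(1-(1-p_+)^{\lambda^2}\bigr)^d .$$

This bounds from below the probability that a true path survives, and it is the quantity behind their accuracy guarantee. Call an algorithm *successful* if it accepts with probability at least $\Gamma-o(1)$ under $h_1$ and $o(1)$ under $h_2$, uniformly over instances.

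## 6 Main Results (Informal)

Formal statements appear in Appendix B. In our notation, the earlier possibility theorem assumes $\mu<(1+o(1))/(2eB)$.

> **Theorem 1 (Possibility Result; Informal).** A successful quasi-polynomial algorithm exists when $\mu/\Lambda$ stays below $1/2$. If components have at most $B$ nodes, a successful polynomial-time algorithm exists when $\mu/\Lambda$ stays below $1/\ln2$.

Path length alone cannot achieve this.

> **Theorem 2 (Impossibility Result #1; Informal).** A shortest-path test is successful when $\mu$ stays below $1$. It fails when $\mu_-\to\infty$, provided $d,B\ge\Lambda$ and $p_+\ge1/2$.

The third result limits every algorithm.

> **Theorem 3 (Impossibility Result #2; Informal).** Let $\lambda^2p_-\to0$. Suppose either that $\lambda=1$, $d\ge3\Lambda$ and $B\gg\Lambda$, or that $B\ge d^2$ and a $d$-hop path is expected to have $\gg\Lambda^3$ links attested by a single edge. If $\mu_-/\Lambda$ stays above $e$, every algorithm has vanishing advantage, even when components have at most $B$ nodes.

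In these regimes, with $\varepsilon_-=o(p_-)$, Theorems 1 and 3 differ by the factor $2e$. For bounded components they differ by $e\ln2<1.89$.

## 7 Implications and Practical Lessons

Within this model, the size of a path's surroundings is evidence about its validity. In the regimes above, using that evidence buys a logarithmic factor in noise, and no other method buys a larger order.

Redundancy is only as useful as it is at the weakest links of a long path. Corollary 7 makes this precise for fixed $\lambda$, exact similarity, and a family of retention rates tending to one. If the weakest links carry $g$ edges, the critical $p_-$ has order $(\Lambda/nB)^{1/g}$. In particular, the single-edge condition in Theorem 3 cannot simply be dropped.

Having fewer hops also helps. For $\lambda=1$, fixed $d$ and large enough polynomial $B$, Corollary 8 replaces $\Lambda$ by an exact power of $n/B$.

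## 8 Conclusion

The neighborhood condition of Khashabi et al. can be relaxed from $\mu=O(1/B)$ to $\mu\le c\ln(n/B)$ for an absolute constant $c>0$. As a condition valid for all hop counts and retention rates, this is optimal up to the constant, for every fixed $\lambda$. We do not determine the best constant. We also leave open whether polynomial time attains the logarithmic factor when neighborhoods are bounded but components are not.

---

# Supplemental Material

## A Definitions

Give relation edges length $1$ and similarity edges length $0$. Distances in $G$ refer to these lengths. Two words are *near* if their meanings are within distance $d$. Each word is near at most $s=\lambda B$ words, and

$$q\lambda ns=\mu,\qquad qs^2=\mu e^{-\Lambda}.\tag{1}$$

We use two facts repeatedly.

**(F1)** Under $h_1$, with probability at least $\Gamma$, a genuine path of length at most $d$ joins $w$ to $w'$. It suffices that every cluster along a shortest meaning path is connected and that consecutive clusters share a relation edge. These events are independent.

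**(F2)** The number of spurious edges touching a fixed set of at most $s$ words has mean and variance at most $\mu$. If $\mu=O(\Lambda)$, Chebyshev's inequality shows that it is at most $\mu+\Lambda^{2/3}$ with probability $1-o(1)$.

The *bundle* between two meanings is the $\lambda\times\lambda$ array of relation edges between their clusters. Its law is $\mathsf P$ for adjacent meanings and $\mathsf Q$ for non-adjacent ones. For $1\le g\le\lambda^2$, put

$$\theta_g=\Pr[\operatorname{Bin}(\lambda^2,p_+)=g],\qquad \nu_g=\Pr[\operatorname{Bin}(\lambda^2,p_-)=g].$$

We write TV for total variation distance.

## B Main Results (Formal)

Throughout, $\delta\in(0,1/2)$ is fixed and $\Lambda\to\infty$.

### B.1 Possibility of Accurate Reasoning

> **Theorem 4 (formal version of Theorem 1).**
>
> (a) If $\mu\le(1/2-\delta)\Lambda$, there is a successful algorithm running in time $(\lambda n)^{O(\Lambda)}$.
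>
> (b) If every component of $G_M$ has at most $B$ nodes and $\mu\le(1-\delta)\Lambda/\ln2$, there is a successful polynomial-time algorithm.

### B.2 Limits of Connectivity-Based Algorithms

> **Theorem 5 (formal version of Theorem 2).**
>
> (a) If $\mu\le1-\delta$, the test $\operatorname{dist}_G(w,w')\le d$ is successful.
>
> (b) If $\mu_-\to\infty$, $B\ge\Lambda$ and $p_+\ge1/2$, there is an instance of $h_2$ in which, with probability $1-o(1)$, a path of at most $\Lambda$ relation edges joins $w$ to $w'$.

For $d\ge\Lambda$, part (b) defeats the test in (a). It also defeats the test of Khashabi et al., which accepts every path of at most $d$ edges.

### B.3 Limits of General Algorithms

> **Theorem 6 (formal version of Theorem 3).** Suppose $nB\nu_g\ge(e+\delta)\Lambda$ and one of the following holds:
>
> (i) $\lambda=g=1$, $p_-\le1/2$, $d\ge3\Lambda$ and $B/\Lambda\to\infty$;
>
> (ii) $d\theta_g/\Lambda^3\to\infty$ and $B\ge d^2$.
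>
> Then every algorithm has advantage at most $o(1)$. This remains true if it is given the clusters and every component has at most $B$ nodes.

When $\lambda^2p_-\to0$, we have $nB\nu_1\sim\mu_-$, which gives Theorem 3.

> **Corollary 7 (every fixed $\lambda$).** Fix $\lambda$ and a non-integer $y\in(0,\lambda^2)$. Let $g=\lambda^2-\lfloor y\rfloor$, and fix $C>3y/(y-\lfloor y\rfloor)$. Suppose $1-p_+=d^{-1/y}$, $d\ge\Lambda^C$, $B\ge d^2$ and $p_-\to0$. Suppose also that either
>
> - $g=1$, $d\varepsilon_+\to0$ and $\varepsilon_-=o(p_-)$; or
> - $\varepsilon_+=\varepsilon_-=0$.
>
> Then the optimal advantage tends to $1$ if $\binom{\lambda^2}{g}p_-^g\,nB\le(1/2-\delta)\Lambda$. It tends to $0$ if this quantity is at least $(e+\delta)\Lambda$.

> **Corollary 8 (few hops).** Let $\lambda=1$ and $p_-\le1/2$. Fix $d\ge3$, put $j=\lfloor(d-1)/2\rfloor$, and suppose $B\ge n^{1/(j+1)}$. If $\mu_-\ll(n/B)^{1/j}$, a successful algorithm exists. If $\mu_-\gg(n/B)^{1/j}$, every algorithm has advantage at most $o(1)$.

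## C Proofs: Possibility of Accurate Reasoning

### C.1 Bounded Neighborhoods

Fix $r$, $k$ and $s$. For a graph $H$ with nonnegative edge lengths, define the *list* $L_H(w)$ as follows. A vertex $v$ belongs to it if some set $F$ of at most $k$ edges satisfies

$$\operatorname{dist}_{H-F}(w,v)\le r\qquad\text{and}\qquad \bigl|\{u:\operatorname{dist}_{H-F}(w,u)\le2r\}\bigr|\le s .$$

A simple $w$–$v$ path of length at most $r$ in such an $H-F$ is a *witness path*.

> **Lemma 9.** For every $H$ and $w$, we have $|L_H(w)|\le e^{k+1}s$.

*Proof.* Write $L=L_H(w)$, and assume $|L|\ge s$. For each $v\in L$, fix a deletion set $F_v$ and a corresponding witness path $P_v$. Let $S_v$ be the ball of radius $2r$ around $w$ in $H-F_v$.

Let $N=\lfloor|L|/s\rfloor$. Draw $v,u_1,\dots,u_N$ independently and uniformly from $L$. For $x\in L$, let $\ell_i(x)$ be the index, along $P_{u_i}$, of its last vertex that also lies on $P_x$. This exists because both paths contain $w$. Call $i$ a *record* if

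$$\ell_i(v)\ge\ell_i(u_{i'})\quad\text{for all }i'<i .$$

Given $u_i$, the $i$ numbers being compared are independent and identically distributed. So $i$ is a record with probability at least $1/i$.

Suppose $i$ is a record and $u_i\notin S_v$. Follow $P_v$ to the vertex of $P_{u_i}$ with index $\ell_i(v)$, and then follow $P_{u_i}$ to its end. This walk has length at most $2r$ and ends outside $S_v$, so it uses an edge $f_i\in F_v$. Since $P_v$ avoids $F_v$, the edge $f_i$ lies on $P_{u_i}$ after index $\ell_i(v)$.

Because $i$ is a record, the later endpoint of $f_i$ lies on no $P_{u_{i'}}$ with $i'<i$. The edges $f_i$ are therefore distinct, so there are at most $k$ such indices $i$. Since $\Pr[u_i\in S_v]\le s/|L|$, taking expectations gives

$$k\ge\sum_{i=1}^N\Bigl(\frac1i-\frac{s}{|L|}\Bigr)\ge\ln(N+1)-1\ge\ln\frac{|L|}{s}-1.\qquad\square$$

*Proof of Theorem 4(a).* Take $r=\lfloor d/2\rfloor$, $s=\lambda B$ and $k=\lfloor(1-\delta)\Lambda/2\rfloor$. Compute $L_G(w)$ and $L_G(w')$ by enumerating deletion sets. Accept if the lists intersect, or if $d$ is odd and an edge joins them.

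*Under $h_1$.* Let $F$ be the set of spurious edges touching words near $w$. By (F2), $|F|\le k$ with probability $1-o(1)$. By induction along the walk, any walk of length at most $d$ from $w$ in $G-F$ is genuine and stays near $w$. Hence the ball of radius $2r$ has at most $s$ words.

Thus $L_G(w)$ contains every word reachable from $w$ by a genuine path of length at most $r$. The same holds for $w'$. Split the path from (F1) at a middle vertex, or at its middle relation edge if its length is $2r+1$. This shows that the test accepts with probability at least $\Gamma-o(1)$.

*Under $h_2$.* Suppose the test accepts, with witness paths $P$ from $w$ and $P'$ from $w'$. If they meet, truncate both at the first vertex of $P$ that lies on $P'$. Otherwise keep the edge joining their ends. Either way we obtain a simple $w$–$w'$ path of length at most $d$. It must contain a spurious edge.

Deleting edges can only shrink balls. So if $x\in P$ and an edge set $D$ avoids the part of $P$ before $x$, then $x\in L_{G-D}(w)$. The same applies to $P'$. Consequently one of the following occurs.

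1. The joining edge $f=xx'$ is spurious. Then $x\in L_{G-f}(w)$ and $x'\in L_{G-f}(w')$.
2. There is no spurious joining edge, and exactly one of the two paths, say $P$, has a spurious edge. Let $f=xy$ be its last one. Then $x\in L_{G-f}(w)$ and $y$ is near $w'$.
3. There is no spurious joining edge, and both paths have spurious edges. Let $f=xy$ and $f'=x'y'$ be their last ones. Then $x\in L_{G-f-f'}(w)$, $x'\in L_{G-f-f'}(w')$, and $y$ is near $y'$.

Let $D$ be a fixed set of potential spurious edges, with probabilities $q_f\le q\le1/2$. For any set of graphs $\mathcal E$, independence gives

$$\Pr[D\subseteq G,\ G-D\in\mathcal E]\le\Pr[G\in\mathcal E]\prod_{f\in D}\frac{q_f}{1-q_f}\le\Pr[G\in\mathcal E]\prod_{f\in D}2q_f .$$

The probabilities $q_f$ on any one pair of words sum to at most $q$. By Lemma 9, both lists always have size at most $V=e^{k+1}s$. Summing over endpoints, the three cases have total probability at most

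$$2qV^2+4qVs+4q^2V^2\lambda ns\ \le\ e^{2k+2}(6\mu+4\mu^2)e^{-\Lambda}=O(\Lambda^2e^{-\delta\Lambda}),$$

where we used (1). $\square$

### C.2 Bounded Components

*Proof of Theorem 4(b).* Let $k=\lfloor(1-\delta/2)\Lambda/\ln2\rfloor$ and $V=2^k(s+1)$. Grow a tree $T$ rooted at $w$. A tree vertex is *active* if it has a neighbor outside $T$. A subtree is *open* if it contains an active vertex. Repeat the following step until $|T|=V$ or no vertex is active.

> Start at the root. While the current vertex is inactive, move to its child with the smallest open subtree. Attach one outside neighbor to the active vertex reached.

Break ties by a fixed order, and accept if $w'\in T$. There are at most $\lambda n$ steps, each taking polynomial time.

Let $S$ be the set of words of a fixed meaning component. The search examines only pairs with an endpoint in $T$. When a word $x\notin S$ enters $T$, the pairs between $x$ and $S\setminus T$ are unexamined and can carry only spurious edges. Hence

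$$\Pr[\text{some word of }S\text{ gets a parent outside }S]\le Vqs\le2^{k+1}\mu e^{-\Lambda}=o(1).\tag{2}$$

Under $h_2$, applying (2) to the component of $m'$ bounds the acceptance probability.

Under $h_1$, let $S$ correspond to the component of $m$. By (F1), (F2) and (2), with probability at least $\Gamma-o(1)$ all of the following hold:

- a path inside $S$ joins $w$ to $w'$;
- at most $k$ edges leave $S$;
- every tree vertex in $S$ has all its ancestors in $S$.

Suppose that the search nevertheless ends with $w'\notin T$. Then some $x\in T\cap S$ is still active, so $|T|=V$. Let $w=x_0,\dots,x_\ell=x$ be its tree path. Let $n_i$ be the final size of the subtree at $x_i$, and put $n_{\ell+1}=0$. The subtrees at children of $x_i$ off this path are its *side subtrees*.

We claim that each side subtree at $x_i$ has at most $n_{i+1}+1$ vertices. For $i=\ell$, the vertex $x_\ell$ has always been active, so its children are leaves. For $i<\ell$, a side subtree grows past one vertex only after $x_i$ becomes inactive, and by then $x_{i+1}$ exists. The subtree at $x_{i+1}$ has been open since its creation, because a closed subtree never reopens. So a side subtree is chosen only when its size is at most $n_{i+1}$. This proves the claim.

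Let $k_i$ count the side subtrees at $x_i$ that are not contained in $S$. Let $s_i$ be one plus the total size of the others. Then $\sum k_i\le k$, $\sum s_i\le s$, and

$$n_i+1\le(k_i+1)(n_{i+1}+1)+s_i .$$

It follows that $n_0+1\le(s+1)\prod_i(k_i+1)\le2^k(s+1)=V$. This contradicts $n_0=V$. $\square$

## D Proofs: Limitations of Connectivity Reasoning

We use a standard fact about Erdős–Rényi graphs (see van der Hofstad, 2024). For fixed $c>1$, two given vertices of $\mathsf G(K,c/K)$ are connected with probability tending to $\zeta_c^2$, where $\zeta_c\to1$ as $c\to\infty$. Given that they are connected, their distance divided by $\ln K$ tends in probability to $1/\ln c$.

*Proof of Theorem 5.* (a) Fact (F1) handles $h_1$. Under $h_2$, a simple $w$–$w'$ path of length at most $d$ has some number $i\ge1$ of spurious edges, and each genuine segment joins near words. There are at most $s^2(\lambda ns)^{i-1}$ choices for the endpoints of the spurious edges. By (1), the acceptance probability is at most

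$$\sum_{i\ge1}q^is^2(\lambda ns)^{i-1}=e^{-\Lambda}\sum_{i\ge1}\mu^i=o(1).$$

(b) Let $G_M$ consist of $K=\lfloor n/B\rfloor$ cliques of size $B$, together with isolated nodes. Put $m$ and $m'$ in different cliques. Each pair of cliques is independently joined by a relation edge with probability at least $1-e^{-\mu_-B/n}$. For every fixed $c$, this eventually exceeds $c/K$. So with probability $1-o(1)$, a chain of at most $\Lambda/4$ such edges joins the two query cliques.

Fix such a chain without examining edges inside cliques. In each clique on it, the entry and exit words have a common relation neighbor except with probability $(3/4)^{B-2}$. Since $B\ge\Lambda$, a union bound gives a path of at most $3\Lambda/4+2\le\Lambda$ edges with probability $1-o(1)$. $\square$

## E Proofs: Limitations of General Reasoning

### E.1 Main Argument

Give the algorithm the clusters. The similarity edges are then independent of $G_M$, so the informative data are $m$, $m'$ and the bundles. We construct two random meaning graphs whose data are close in total variation.

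The construction has positive integer parameters $\sigma,b,t,j,K$, with $K>j$, and a fixed $\eta\in(0,1/4)$. Put $z=\sigma b$.

**Fragments.** Draw an integer $u\in[\sigma,(1+\eta)\sigma]$ with probability

$$\pi(u)=\frac1Z\,\frac{u^ue^{-u}}{u!},$$

where $Z$ normalizes the distribution. Draw a uniform labeled tree on $u$ vertices. Replace each vertex by a clique of $b$ meaning nodes, called a *block*. Replace each tree edge by one edge between independent uniform nodes of the two blocks. The result is a *fragment*. It has between $z$ and $(1+\eta)z$ nodes.

**The disconnected graph.** Take $2t+K$ independent fragments. In each of $t$ of them, join $m$ to all nodes of one uniform block. Attach $m'$ to another $t$ fragments in the same way. The remaining $K$ fragments are *free*. Add isolated nodes to reach $n$ nodes.

**The connected graph.** Starting from the disconnected graph, choose uniformly

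- a fragment $T_0$ attached to $m$;
- distinct free fragments $T_1,\dots,T_{j-1}$;
- a fragment $T_j$ attached to $m'$.

For $1\le i\le j$, add an edge between independent uniform nodes of $T_{i-1}$ and $T_i$. Call this edge *joint $i$*.

In both graphs, label the nodes by a uniform random permutation. Let $\mathbb P_{\rm dis}$ and $\mathbb P_{\rm con}$ be the laws of the data. For a bundle law $\mathsf R$, let $\mathbb P_{\mathsf R}$ be the law obtained from the connected graph when the joints use $\mathsf R$ in place of $\mathsf P$.

The first lemma hides a chain of suitable joints among the spurious edges.

> **Lemma 10.** Suppose $\sum_x\mathsf R(x)^2/\mathsf Q(x)\le1/\nu$ and $a:=\nu(K-j)z^2>1$. Then
>
> $$4\,\mathrm{TV}(\mathbb P_{\rm dis},\mathbb P_{\mathsf R})^2\le\frac K{a^j}+\Bigl(1+\frac1{t(a-1)}\Bigr)^2\Bigl(1+\frac{2j}{(K-j)(a-1)}\Bigr)^j-1 .$$

When $\lambda\ge2$, a true bundle usually looks nothing like a spurious one, and the construction cannot choose where the rare weak bundles fall. The second lemma shows that forcing them onto the joints changes the data very little. This is the reason for using uniform trees.

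> **Lemma 11.** If $\theta_g>0$ and $\mathsf R$ is uniform on bundles with exactly $g$ edges, then
>
> $$\mathrm{TV}(\mathbb P_{\rm con},\mathbb P_{\mathsf R})=O_\eta\bigl(j\,(\theta_g\sqrt\sigma)^{-1/2}\bigr).$$

*Proof of Theorem 6.* Choose $\eta$ with $(1+\eta)^4e<e+\delta$. Let $\sigma=1$ in case (i), and $\sigma=\lceil d\Lambda/\theta_g\rceil$ in case (ii). Set

$$j=\lceil(1+\eta)\Lambda\rceil,\quad t=\lceil\sqrt\Lambda\rceil,\quad b=\Bigl\lfloor\frac B{(1+\eta)^2j\sigma}\Bigr\rfloor,\quad K=\Bigl\lfloor\frac{n-B}{(1+\eta)z}\Bigr\rfloor .$$

In case (ii), the assumption $d\theta_g\gg\Lambda^3$ gives

$$\theta_g\sqrt\sigma\gg j^2,\qquad j\sqrt\sigma=o(d).\tag{3}$$

In particular, $j\sigma=o(d^2)=o(B)$. So $b\to\infty$ in both cases, and

$$z\sim\frac B{(1+\eta)^3\Lambda},\qquad Kz\sim\frac n{1+\eta},\qquad K=\Theta(\Lambda e^\Lambda).$$

The component of $m$ in the connected graph has at most $2+(2t+j-1)(1+\eta)z$ nodes, which is eventually at most $B$. The free fragments use at most $n-B$ nodes in total. Thus the construction fits into $n$ nodes, and all its components have size at most $B$.

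We next choose $\mathsf R$ so that Lemma 10 applies with $\nu=\nu_g$. In case (i), take $\mathsf R=\mathsf P$. Convexity in $p_+$ and $p_-\le1/2$ give

$$\sum_x\frac{\mathsf R(x)^2}{\mathsf Q(x)}=\frac{p_+^2}{p_-}+\frac{(1-p_+)^2}{1-p_-}\le\frac1{p_-}=\frac1{\nu_1}.$$

In case (ii), take $\mathsf R$ uniform on bundles with $g$ edges. This is $\mathsf Q$ conditioned on an event of probability $\nu_g$, so the sum equals $1/\nu_g$.

In both cases,

$$a\sim\frac{\nu_gnB}{(1+\eta)^4\Lambda},$$

so $a\ge e$ for large $n$. Hence $K/a^j=O(\Lambda e^{-\eta\Lambda})$. Also $t\to\infty$ and $j^2/K\to0$. Lemma 10 yields $\mathrm{TV}(\mathbb P_{\rm dis},\mathbb P_{\mathsf R})=o(1)$.

In case (i), $\mathbb P_{\mathsf R}=\mathbb P_{\rm con}$. In case (ii), Lemma 11 and (3) show that these laws are $o(1)$ apart. Therefore $\mathrm{TV}(\mathbb P_{\rm dis},\mathbb P_{\rm con})=o(1)$.

It remains to check the distance between $m$ and $m'$. In case (i), each fragment is one clique, so the distance is at most $2j+1\le3\Lambda\le d$. In case (ii), it is at most twice the number of blocks on the route from $m$ to $m'$. The path between two independent uniform vertices of a uniform labeled tree on $u$ vertices has $O(\sqrt u)$ vertices in expectation (Meir and Moon, 1970). So the expected distance is $O(j\sqrt\sigma)=o(d)$, and Markov's inequality applies.

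The connected graph thus satisfies $h_1$ with probability $1-o(1)$, while the disconnected graph always satisfies $h_2$. Every algorithm therefore has advantage at most $\mathrm{TV}(\mathbb P_{\rm dis},\mathbb P_{\rm con})+o(1)=o(1)$. $\square$

### E.2 Auxiliary Lemmas and Proofs

*Proof of Lemma 10.* By convexity of total variation, we may condition on the labeled disconnected graph and its fragments. Let $J,J'$ be independent choices of the set of joints, and let $\xi=\sum_x\mathsf R(x)^2/\mathsf Q(x)$. Bundles are independent, so the second moment of the likelihood ratio is

$$1+\chi^2=\mathbb E\,\xi^{|J\cap J'|}\le\max_J\sum_{D\subseteq J}\nu^{-|D|}\Pr[D\subseteq J'] .\tag{4}$$

Write $K_0=K-j$. Any prescribed assignment of free fragments to $i$ positions of the second chain has probability at most $K_0^{-i}$. Given its fragments, its joints are independent, and each has prescribed endpoints with probability at most $z^{-2}$.

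The term $D=J$ is therefore at most $\nu^{-j}K_0^{-(j-1)}z^{-2j}\le K/a^j$.

Split any other $D$ into maximal runs of consecutive joints. Different runs involve disjoint sets of fragments. The term for $D$ is at most the product of the following factors, one for each run of $\ell$ joints.

- A run containing joint $1$ prescribes one of the $t$ fragments attached to $m$, and the next $\ell$ free fragments. Its factor is $t^{-1}(\nu K_0z^2)^{-\ell}=t^{-1}a^{-\ell}$. The same holds for a run containing joint $j$.
- Any other run involves $\ell+1$ free fragments. They must appear consecutively in the second chain, in one of at most $2j$ placements, counting orientation. Its factor is $2jK_0^{-1}a^{-\ell}$.

To specify $D$, choose an initial run or none, a final run or none, and an interior run or none at each of at most $j$ starting indices. Since $\sum_{\ell\ge1}a^{-\ell}=1/(a-1)$, these terms of (4) sum to at most

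$$\Bigl(1+\frac1{t(a-1)}\Bigr)^2\Bigl(1+\frac{2j}{K_0(a-1)}\Bigr)^j .$$

The lemma follows from $4\,\mathrm{TV}^2\le\chi^2$. $\square$

*Proof of Lemma 11.* Let $\mathbb H_i$ be the law of the data when only joints $1,\dots,i$ use $\mathsf R$. Then $\mathbb H_0=\mathbb P_{\rm con}$ and $\mathbb H_j=\mathbb P_{\mathsf R}$. We compare $\mathbb H_{i-1}$ with $\mathbb H_i$.

The fragments $T_{i-1}$ and $T_i$, together with joint $i$, form a tree on $u$ blocks. Its *entry* is the block meeting joint $i-1$, or the block joined to $m$ if $i=1$. Its *exit* is defined symmetrically. Number the blocks $1,\dots,u$ uniformly at random. Let $\Sigma$ be the resulting labeled tree with its entry and exit, with joint $i$ left unmarked.

Call an edge of $\Sigma$ *admissible* if it separates the entry from the exit and leaves two parts with sizes $u_1,u_2\in[\sigma,(1+\eta)\sigma]$. Let $A\ge1$ be the number of admissible edges.

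Given its size, each of the two fragments is a uniform tree with two independent uniform marked blocks. By Cayley's formula, there are $v^v$ labeled trees on $v$ vertices with an ordered pair of marks. So for every admissible edge $f$,

$$\Pr[\Sigma,\ \text{joint }i=f]=\pi(u_1)\pi(u_2)\binom u{u_1}^{-1}u_1^{-u_1}u_2^{-u_2}=\frac{e^{-u}}{Z^2\,u!}.\tag{5}$$

This does not depend on $f$. Given $\Sigma$, the joint is therefore uniform among the admissible edges.

Stirling's formula gives $u^ue^{-u}/u!=\Theta(u^{-1/2})$, and hence $Z=\Omega_\eta(\sqrt\sigma)$. There are at most $u^u$ possibilities for $\Sigma$ on $u$ blocks. So (5) also gives

$$\mathbb E\frac1A\le\frac1{Z^2}\sum_{u=1}^{4\sigma}\frac{u^ue^{-u}}{u!}=O_\eta(\sigma^{-1/2}).\tag{6}$$

Joints and ordinary tree edges choose their endpoints inside blocks by the same rule. So the labeled meaning graph and all other joints can be generated from $\Sigma$ and independent randomness, without knowing which edge is joint $i$. Condition on $\Sigma$ and on this randomness.

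Under $\mathbb H_{i-1}$, the $A$ admissible bundles are independent with law $\mathsf P$. Under $\mathbb H_i$, a uniformly chosen one has law $\mathsf R$, which is $\mathsf P$ conditioned on having $g$ edges. All other bundles have the same law in both experiments.

The likelihood ratio is thus $X/(A\theta_g)$, where $X$ counts the admissible bundles with $g$ edges. Under $\mathbb H_{i-1}$, we have $X\sim\operatorname{Bin}(A,\theta_g)$. The conditional total variation distance is

$$\frac12\,\mathbb E\Bigl|\frac X{A\theta_g}-1\Bigr|\le\frac1{2\sqrt{A\theta_g}} .$$

Jensen's inequality and (6) give $\mathrm{TV}(\mathbb H_{i-1},\mathbb H_i)=O_\eta((\theta_g\sqrt\sigma)^{-1/2})$. Summing over $i$ completes the proof. $\square$

## F Proofs: Corollaries

*Proof of Corollary 7.* We have

$$d\theta_g=\Theta\bigl(d^{\,1-\lfloor y\rfloor/y}\bigr)\gg\Lambda^3,\qquad \nu_g\sim\binom{\lambda^2}gp_-^g .$$

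Theorem 6(ii), applied with $\delta/2$, gives the negative statement.

For the positive statement, first consider the case $g=1$, $d\varepsilon_+\to0$ and $\varepsilon_-=o(p_-)$. Here $1-\kappa\le\lambda\varepsilon_+=o(1/d)$ and $d(1-p_+)^{\lambda^2}\to0$, so $\Gamma\to1$. Since $\mu\sim\mu_-$, Theorem 4(a) applies with $\delta/2$.

If $\varepsilon_+=\varepsilon_-=0$, the similarity edges reveal the clusters. Contract each cluster, and join two clusters when their bundle has at least $g$ edges. The result is an instance with $\lambda=1$. Its spurious-edge probability is at most $\binom{\lambda^2}gp_-^g$. It loses a true edge with probability $O(d^{-(\lfloor y\rfloor+1)/y})=o(1/d)$. Theorem 4(a) again gives advantage $1-o(1)$. $\square$

*Proof of Corollary 8.* Accept if a path of at most $d$ relation edges joins $w$ to $w'$. Under $h_1$, this happens with probability at least $p_+^d=\Gamma$.

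Under $h_2$, such a path has $i\ge1$ spurious edges. These separate $i+1$ genuine segments, of which at most $\min(i+1,d-i)$ contain an edge. The acceptance probability is therefore at most

$$\sum_{i=1}^d2^{i+1}p_-^i\,n^{i-1}B^{\min(i+1,\,d-i)} .$$

Suppose $\mu_-\ll(n/B)^{1/j}$. For $i\le j$, the summand is $O(\mu_-^iB/n)=o(1)$. For $i>j$, we have $d-i\le j+1$. Also $np_-=\mu_-/B\le1$ for large $n$, because $B\ge n^{1/(j+1)}$. So the summand is $O(\mu_-^jB/n)=o(1)$.

Now suppose $\mu_-\gg(n/B)^{1/j}$. Use the construction of Appendix E with

$$\sigma=t=1,\qquad b=\lfloor B/(j+2)\rfloor,\qquad K=\lfloor(n-B)/b\rfloor,\qquad \mathsf R=\mathsf P .$$

Components have at most $2+(j+1)b\le B$ nodes, and the connected graph has $\operatorname{dist}(m,m')\le2j+1\le d$. As in Theorem 6(i), Lemma 10 applies with $\nu=p_-$. Here $K=\Theta(n/B)$ and $a=\Theta(\mu_-)$, so $a\to\infty$ and $K/a^j\to0$. Hence $\mathrm{TV}(\mathbb P_{\rm dis},\mathbb P_{\rm con})=o(1)$. $\square$
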